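\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}

\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\safeSet}{\mathcal{S}}
\newcommand{\decisionSet}{\mathcal{X}}
\newcommand{\reals}{\mathbb{R}}
\DeclareMathOperator{\dist}{dist}

\title{Optimistic Lagrangian Hedging from One Tangent Plane}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many online learning algorithms, including regret-matching and hedge, play the
normalized gradient of a convex potential. Lagrangian hedging is the general
form of this rule. D'Orazio and Huang bounded the growth of the potential when
the learner uses predictions and decreasing stepsizes. Their proof combines
Gordon's argument for the Blackwell condition, a convexity step that removes
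the prediction, a rescaling lemma, and a weighted induction. We prove the same
bound, with the same hypotheses and constant, from one tangent plane per round.
Its slope is orthogonal to the change in the regret vector and its intercept is
non-positive, and these two facts make the potential telescope. The proof needs
no auxiliary lemma, no duality, and no cited result. It also gives the bounds
for $\Phi$ regret and for Lagrangian hedging+.
\end{abstract}

\section{Introduction}

A common way to control regret in online learning is to collect the regrets
against all competitors in one vector, and to keep a convex potential of that
vector from growing quickly \citep{blackwell,hart,cbl}. Lagrangian hedging
\citep{gordon} does this on any compact convex decision set. Two refinements are
standard for other online algorithms. Decreasing stepsizes remove the need to
know the horizon, and optimism lets the learner profit from a prediction of the
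coming round \citep{chiang,rakhlin}.

\citet{dh} brought both refinements to Lagrangian hedging. Their main result,
Theorem~1 of their paper, bounds the potential by a weighted sum of squared
prediction errors. Their other guarantees are consequences or variants of it.
The proof has a separate convexity argument for each of three things that happen
in a round: the regret vector moves, the prediction is discarded, and the
stepsize shrinks.

In this paper we handle all three at once, by replacing the potential with its
tangent plane at the point where the algorithm takes the gradient. The new
potential is at most the value of this plane plus a quadratic error, and the old
potential is at least the value of the same plane. It remains to compare two
values of an affine function, which takes only a look at its slope and its
intercept.

The same comparison covers $\Phi$ regret and Lagrangian hedging+. We also derive
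the regret bound for adaptive stepsizes, where a constant in the original
statement needs a correction.

\section{Background}

\subsection{Online Linear Optimization}

Let $\decisionSet\subset\reals^d$ be non-empty, compact and convex. In round $t$
the learner plays $x_t\in\decisionSet$ and then sees an arbitrary loss vector
$\ell_t$. The regret after $T$ rounds is
\[
  R^T_\decisionSet=\max_{x\in\decisionSet}\sum_{t=1}^T\ip{\ell_t}{x_t-x}.
\]
We fix any norm $\norm{\cdot}$, with dual norm $\norm{\cdot}_*$, and a constant
$D$ with $\norm{x}_*\le D$ on $\decisionSet$.

\subsection{Lagrangian Hedging}

We keep the setting and notation of \citet{dh}. There is a vector $u$ with
$\ip{u}{x}=1$ on $\decisionSet$, which can always be arranged by adding a
constant coordinate. The regret vector $s_{1:t}$ and the safe set $\safeSet$ are
given by
\[
  s_t=\ip{\ell_t}{x_t}u-\ell_t,\qquad
  s_{1:t}=\sum_{k=1}^t s_k,\qquad
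  \safeSet=\{s:\ip{s}{x}\le0\ \text{for all }x\in\decisionSet\},
\]
with $s_{1:0}=0$. A potential is a differentiable convex function
$F:\reals^d\to\reals$, subject to the conditions
\begin{align}
  F(s)&\le0 &&\text{for all }s\in\safeSet,\label{safe}\\
  F(y)&\le F(z)+\ip{\nabla F(z)}{y-z}+\tfrac L2\norm{y-z}^2
     &&\text{for all }y,z.\label{smooth}
\end{align}
A third condition is needed only to turn a bound on $F$ into a bound on regret.
It asks for constants $A\ge0$, $B>0$ and $1\le p\le2$ such that
\begin{equation}\label{dist}
  (F(s)+A)^+\ge B\dist(s,\safeSet)^p\qquad\text{for all }s.
\end{equation}
Here $(\cdot)^+$ is the positive part, taken coordinatewise for vectors.

\section{Optimism and Adaptivity from One Tangent Plane}

Given a prediction $m_t$ of $s_t$ and a stepsize $\eta_t$, optimistic Lagrangian
hedging computes
\[
  z_t=\eta_t(s_{1:t-1}+m_t),\qquad g_t=\nabla F(z_t),
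\]
and plays
\begin{equation}\label{rule}
  x_t=\begin{cases}
    g_t/\ip{g_t}{u}&\text{if }\ip{g_t}{u}>0,\\
    \text{any point of }\decisionSet&\text{otherwise.}
  \end{cases}
\end{equation}
The predictions and stepsizes may depend on the past in any way.

\subsection{General Optimistic Bound}

\begin{theorem}[{\citealp[Theorem~1]{dh}}]\label{main}
Let $F$ be a convex potential satisfying \eqref{safe} and \eqref{smooth}, and
let $\eta_1\ge\dots\ge\eta_T>0$. For all losses and predictions, rule
\eqref{rule} gives
\[
  F(\eta_Ts_{1:T})\le\frac L2\sum_{t=1}^T\eta_T\eta_t\norm{s_t-m_t}^2.
\]
\end{theorem}

\begin{proof}
Let $h_t(y)=\ip{g_t}{y}+b_t$ be the tangent plane of $F$ at $z_t$. Convexity and
\eqref{smooth} say that
\begin{equation}\label{sandwich}
  h_t(y)\le F(y)\le h_t(y)+\tfrac L2\norm{y-z_t}^2\qquad\text{for all }y.
\end{equation}
In particular $b_t\le F(0)\le0$.

Next, $\ip{g_t}{s_t}=0$. If $\ip{g_t}{u}>0$, this is the identity
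$\ip{\ell_t}{x_t}\ip{g_t}{u}=\ip{\ell_t}{g_t}$ given by \eqref{rule}. Otherwise,
take any $y$. As $\decisionSet$ is bounded, $y-cu\in\safeSet$ for large $c>0$,
so $h_t(y)\le h_t(y-cu)\le F(y-cu)\le0$. An affine function that is bounded
above is constant, so $g_t=0$.

Therefore, with $\eta_0=\eta_1$,
\begin{equation}\label{chain}
  \frac{F(\eta_ts_{1:t})}{\eta_t}-\frac L2\eta_t\norm{s_t-m_t}^2
  \le\ip{g_t}{s_{1:t}}+\frac{b_t}{\eta_t}
  \le\ip{g_t}{s_{1:t-1}}+\frac{b_t}{\eta_{t-1}}
  \le\frac{F(\eta_{t-1}s_{1:t-1})}{\eta_{t-1}},
\end{equation}
where the outer inequalities are \eqref{sandwich} at $y=\eta_ts_{1:t}$ and at
$y=\eta_{t-1}s_{1:t-1}$. Sum over $t$, use $F(0)\le0$, and multiply by $\eta_T$.
\end{proof}

The proof does not use Gordon's result that \eqref{rule} always lies in
$\decisionSet$. For completeness, the appendix derives that fact from the same
plane.

To pass to regret, note that $\ip{s_{1:T}}{x}\le\ip{s_{1:T}-s}{x}$ for all
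$s\in\safeSet$ and $x\in\decisionSet$. Hence
$R^T_\decisionSet\le D\dist(s_{1:T},\safeSet)$. Since $\safeSet$ is a cone,
Theorem~\ref{main} and \eqref{dist} give
\begin{equation}\label{regret}
  R^T_\decisionSet\le\frac{D}{\eta_T}
  \left(\frac AB+\frac{L\eta_T}{2B}\sum_{t=1}^T\eta_t\norm{s_t-m_t}^2\right)^{1/p}.
\end{equation}
For example, optimistic regret-matching on the simplex has
$F(s)=\norm{s^+}_2^2$, $L=p=2$, $A=0$ and $B=D=\eta_t=1$. Its regret is at most
$(\sum_t\norm{s_t-m_t}_2^2)^{1/2}$.

\subsection{Adaptive Stepsizes}

For $p=1$, \citet{dh} tune the stepsizes by the past prediction errors.

\begin{theorem}\label{adaptive}
Let $F$ be a convex potential satisfying \eqref{safe}--\eqref{dist} with $p=1$,
and suppose that $\norm{s_t-m_t}^2\le C$ for all $t$. Take
$0<\eta_1\le\sqrt{2/C}$ and $\eta_{t+1}^{-2}=\eta_t^{-2}+\norm{s_t-m_t}^2$. Then
rule \eqref{rule} gives
\[
  R^T_\decisionSet\le\frac{D(L+A)}{B}
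  \sqrt{\frac1{\eta_1^2}+\sum_{t=1}^{T-1}\norm{s_t-m_t}^2}.
\]
\end{theorem}

Theorem~2 of \citet{dh} states this bound for $\eta_1\le\sqrt{3/C}$. The
appendix proves the version above and gives a one-round example showing that the
constant $2$ cannot be increased. This correction has no bearing on
Theorem~\ref{main}.

\section{Extension to $\Phi$-Regret in Experts}

Let $\decisionSet$ be a probability simplex, and let $\Phi$ be a finite set of
linear maps sending $\decisionSet$ into itself. Suitable choices of $\Phi$ give
external, internal and swap regret. The regret vector $s^\Phi_{1:t}$ is now the
sum of the increments
\[
  s_t^\Phi=\bigl(\ip{\ell_t}{x_t-\phi(x_t)}\bigr)_{\phi\in\Phi}\in\reals^{|\Phi|},
\]
and $\safeSet$ is the non-positive orthant. Put
$z_t=\eta_t(s^\Phi_{1:t-1}+m_t)$ and $g_t=\nabla F(z_t)$. As in
\citet{greenwald}, the learner plays a fixed point $x_t\in\decisionSet$ of
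\begin{equation}\label{operator}
  M_t=\frac{\sum_{\phi\in\Phi}(g_t)_\phi\,\phi}{\ip{g_t}{\mathbf 1}},
\end{equation}
or any point of $\decisionSet$ if $g_t=0$.

\begin{theorem}[{\citealp[Theorem~3]{dh}}]\label{phi}
Let $F$ be a convex potential satisfying \eqref{safe} and \eqref{smooth}, and
let $\eta_1\ge\dots\ge\eta_T>0$. The fixed point rule is well defined and gives
\[
  F(\eta_Ts^\Phi_{1:T})\le\frac L2\sum_{t=1}^T\eta_T\eta_t\norm{s^\Phi_t-m_t}^2.
\]
\end{theorem}

\begin{proof}
The tangent plane $h_t\le F$ is non-positive on the non-positive orthant, so
$b_t\le0$ and $g_t\ge0$. If $g_t\ne0$, then $M_t$ is a stochastic matrix. It
therefore has a fixed point in the simplex, and any such point $x_t$ satisfies
\[
  \ip{g_t}{s_t^\Phi}=\ip{g_t}{\mathbf 1}\,\ip{\ell_t}{x_t-M_t(x_t)}=0.
\]
The left side also vanishes if $g_t=0$. Thus \eqref{chain} holds with $s^\Phi$
in place of $s$, and we sum as before.
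\end{proof}

\subsection{Lagrangian Hedging+}

This variant generalizes regret-matching+ \citep{tammelin}. It keeps the
truncated vector $s^{\Phi+}_{1:t}=(s^{\Phi+}_{1:t-1}+s^\Phi_t)^+$, with
$s^{\Phi+}_{1:0}=0$, and applies the fixed point rule \eqref{operator} with
$z_t=\eta_t(s^{\Phi+}_{1:t-1}+m_t)$. In place of \eqref{smooth}, the potential
is assumed to be positive invariant and smooth \citep{thesis}, meaning that
\begin{equation}\label{plus}
  F(y^+)\le F(z)+\ip{\nabla F(z)}{y-z}+\tfrac L2\norm{y-z}^2
  \qquad\text{for all }y,z.
\end{equation}

\begin{theorem}[{\citealp[Theorem~4]{dh}}]\label{phiplus}
Let $F$ be a convex potential satisfying \eqref{safe} and \eqref{plus}, and let
$\eta_1\ge\dots\ge\eta_T>0$. Optimistic Lagrangian hedging+ gives
\[
  F(\eta_Ts^{\Phi+}_{1:T})\le\frac L2\sum_{t=1}^T\eta_T\eta_t\norm{s^\Phi_t-m_t}^2.
\]
\end{theorem}

\begin{proof}
As in Theorem~\ref{phi}, $b_t\le0$ and $\ip{g_t}{s^\Phi_t}=0$. Apply
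\eqref{plus} with $z=z_t$ and $y=\eta_t(s^{\Phi+}_{1:t-1}+s^\Phi_t)$, and then
use $b_t/\eta_t\le b_t/\eta_{t-1}$ and $h_t\le F$:
\[
  \frac{F(\eta_ts^{\Phi+}_{1:t})}{\eta_t}-\frac L2\eta_t\norm{s^\Phi_t-m_t}^2
  \le\ip{g_t}{s^{\Phi+}_{1:t-1}}+\frac{b_t}{\eta_t}
  \le\frac{F(\eta_{t-1}s^{\Phi+}_{1:t-1})}{\eta_{t-1}}.
\]
Sum as before.
\end{proof}

\section{Related Work}

The shortest earlier proof of Theorem~\ref{main} that we know is the original
one of \citet{dh}. It takes the Blackwell condition $\ip{g_t}{s_t}\le0$ from the
arguments of \citet{gordon}, without reproducing them. It then moves through
four values of the potential,
\[
  F(\eta_ts_{1:t}),\qquad F(z_t),\qquad F(\eta_ts_{1:t-1}),\qquad
  F(\eta_{t-1}s_{1:t-1}),
\]
using in turn smoothness, the gradient inequality, and a separately proved
rescaling lemma. An induction solves the resulting recursion. In \eqref{chain}
the two middle values never appear. There is no prediction term to cancel, and
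no need to compare $F$ at two scales. Convexity enters only through
$h_t\le F$, and this same inequality settles the degenerate case of the
Blackwell condition.

A second route is to view the algorithm as follow the regularized leader (FTRL)
on a cone. This view is developed by \citet{abernethy}, \citet{farina} and
\citet{flaspohler}, and recently by \citet{kwon} and \citet{conic}. To reach
Theorem~\ref{main} this way, one takes the conjugate $F^*$ as the regularizer
and obtains its strong convexity from the duality with smoothness. One then
applies a regret theorem for optimistic FTRL with changing stepsizes, such as
that of \citet{flaspohler}, and conjugates back. The Blackwell condition is
still needed, and the work of \eqref{chain} is done inside the FTRL theorem.

The ingredients of our proof have precedents. The orthogonality of the play and
the regret increment goes back to \citet{blackwell}, \citet{hart} and
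\citet{gordon}. Telescoping the normalized potential $F(\eta_ts_{1:t})/\eta_t$
is familiar from dual averaging \citep{nesterov}. Since $b_t=-F^*(g_t)$, the
bound $h_t\le F$ is the Fenchel--Young inequality. The closest use of it that we
know is by \citet[Lemma~1]{occ}, who apply it at the played point to bound the
effect of changing the regularizer, as a separate step and without predictions.
Our contribution is the observation that this one inequality accounts for the
stepsize, the prediction and the degenerate case together.

\section{Conclusion}

The general optimistic bound for Lagrangian hedging follows from the slope and
the intercept of one tangent plane per round. The versions for $\Phi$ regret and
for truncated regret vectors follow from the same chain of inequalities. The last
inequality of \eqref{chain} discards the gap between $F$ and $h_t$ at the
previous scaled regret vector. We have not studied whether keeping this gap
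leads to faster rates in games.

\begin{thebibliography}{99}

\bibitem[Abernethy et~al.(2011)]{abernethy}
J.~Abernethy, P.~L. Bartlett, and E.~Hazan.
Blackwell approachability and no-regret learning are equivalent.
In \emph{COLT}, 2011.

\bibitem[Auer et~al.(2002)]{auer}
P.~Auer, N.~Cesa-Bianchi, and C.~Gentile.
Adaptive and self-confident on-line learning algorithms.
\emph{Journal of Computer and System Sciences}, 64(1):48--75, 2002.

\bibitem[Blackwell(1956)]{blackwell}
D.~Blackwell.
An analog of the minimax theorem for vector payoffs.
\emph{Pacific Journal of Mathematics}, 6(1):1--8, 1956.

\bibitem[Cesa-Bianchi and Lugosi(2003)]{cbl}
N.~Cesa-Bianchi and G.~Lugosi.
Potential-based algorithms in on-line prediction and game theory.
\emph{Machine Learning}, 51(3):239--261, 2003.

\bibitem[Chiang et~al.(2012)]{chiang}
C.-K. Chiang, T.~Yang, C.-J. Lee, M.~Mahdavi, C.-J. Lu, R.~Jin, and S.~Zhu.
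Online optimization with gradual variations.
In \emph{COLT}, 2012.

\bibitem[D'Orazio(2020)]{thesis}
R.~D'Orazio.
\emph{Regret Minimization with Function Approximation in Extensive-Form Games}.
Master's thesis, University of Alberta, 2020.

\bibitem[D'Orazio and Huang(2021)]{dh}
R.~D'Orazio and R.~Huang.
Optimistic and adaptive Lagrangian hedging.
arXiv:2101.09603, 2021.

\bibitem[Farina et~al.(2021)]{farina}
G.~Farina, C.~Kroer, and T.~Sandholm.
Faster game solving via predictive Blackwell approachability: Connecting regret
matching and mirror descent.
In \emph{AAAI}, 2021. arXiv:2007.14358.

\bibitem[Flaspohler et~al.(2021)]{flaspohler}
G.~Flaspohler, F.~Orabona, J.~Cohen, S.~Mouatadid, M.~Oprescu, P.~Orenstein, and
L.~Mackey.
Online learning with optimism and delay.
In \emph{ICML}, 2021. arXiv:2106.06885.

\bibitem[Gaillard et~al.(2014)]{gaillard}
P.~Gaillard, G.~Stoltz, and T.~van Erven.
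A second-order bound with excess losses.
In \emph{COLT}, 2014.

\bibitem[Gordon(2006)]{gordon}
G.~J. Gordon.
No-regret algorithms for online convex programs.
In \emph{Advances in Neural Information Processing Systems}, pages 489--496, 2006.

\bibitem[Grand-Cl\'ement et~al.(2026)]{conic}
J.~Grand-Cl\'ement, J.~Kwon, and F.~Orabona.
Conic-lifting for learning-rate-free convex optimization.
arXiv:2610.39531, 2026.

\bibitem[Greenwald et~al.(2006)]{greenwald}
A.~Greenwald, Z.~Li, and C.~Marks.
Bounds for regret-matching algorithms.
In \emph{ISAIM}, 2006.

\bibitem[Hart and Mas-Colell(2000)]{hart}
S.~Hart and A.~Mas-Colell.
A simple adaptive procedure leading to correlated equilibrium.
\emph{Econometrica}, 68(5):1127--1150, 2000.

\bibitem[Kwon(2026)]{kwon}
J.~Kwon.
A general class of adaptive algorithms for approachability, regret and
optimization.
arXiv:2612.35471, 2026.

\bibitem[Nesterov(2009)]{nesterov}
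Y.~Nesterov.
Primal-dual subgradient methods for convex problems.
\emph{Mathematical Programming}, 120(1):221--259, 2009.

\bibitem[Orabona et~al.(2015)]{occ}
F.~Orabona, K.~Crammer, and N.~Cesa-Bianchi.
A generalized online mirror descent with applications to classification and
regression.
\emph{Machine Learning}, 99(3):411--435, 2015. arXiv:1304.2994.

\bibitem[Rakhlin and Sridharan(2013)]{rakhlin}
A.~Rakhlin and K.~Sridharan.
Online learning with predictable sequences.
In \emph{COLT}, 2013.

\bibitem[Tammelin(2014)]{tammelin}
O.~Tammelin.
Solving large imperfect information games using CFR+.
arXiv:1407.5042, 2014.

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{adaptive}}

The summation below is a standard one \citep{auer,gaillard}.

\begin{proof}
Put $a_t=\norm{s_t-m_t}^2=\eta_{t+1}^{-2}-\eta_t^{-2}$. Then
$\eta_{t+1}a_t=(\eta_{t+1}^{-1}-\eta_t^{-1})(1+\eta_{t+1}/\eta_t)$, so
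\[
  \eta_ta_t=\eta_{t+1}a_t+(\eta_t-\eta_{t+1})a_t
  \le2\left(\frac1{\eta_{t+1}}-\frac1{\eta_t}\right)+C(\eta_t-\eta_{t+1}).
\]
Summing over $t<T$ and adding $\eta_Ta_T\le C\eta_T$ gives
\[
  \sum_{t=1}^T\eta_ta_t\le\frac2{\eta_T}-\frac2{\eta_1}+C\eta_1\le\frac2{\eta_T}.
\]
Now \eqref{regret} with $p=1$ gives $R^T_\decisionSet\le D(L+A)/(B\eta_T)$.
\end{proof}

To see that the condition on $\eta_1$ is sharp, take the simplex in $\reals^2$,
$u=(1,1)$, the Euclidean norm, and $F(s)=\frac12\norm{s^+}_2^2$. We have
$\dist(s,\safeSet)=\norm{s^+}_2$, and $\frac12r^2+1\ge\sqrt2\,r$ for all $r$. So
\eqref{safe}--\eqref{dist} hold with $L=A=p=1$ and $B=\sqrt2$, and we may take
$D=1$. With $m_1=0$ we get $g_1=0$, and the learner may play $x_1=(1,0)$. The
loss $\ell_1=(1,0)$ then gives $s_1=(0,1)$, $C=1$ and $R^1_\decisionSet=1$. The
bound of Theorem~\ref{adaptive} equals $\sqrt2/\eta_1$, so it fails for every
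$\eta_1>\sqrt{2/C}$, including $\eta_1=\sqrt{3/C}$. The constant $3$ comes from
Lemma~2 of \citet{dh}. At $T=1$ that lemma reads $a_1f(a_0)\le(C-a_0)f(a_0)$,
which is false when $a_1=C$ and $a_0f(a_0)>0$.

\section{Feasibility of the Iterates}

We check that \eqref{rule} gives $x_t\in\decisionSet$, a fact due to
\citet{gordon}. Suppose that $\ip{g_t}{u}>0$ and $x_t\notin\decisionSet$. Since
$\decisionSet$ is compact and convex, some vector $\ell$ satisfies
$\ip{\ell}{x_t}<c$, where $c=\min_{x\in\decisionSet}\ip{\ell}{x}$. The vector
$v=cu-\ell$ and all its positive multiples lie in $\safeSet$, while
\[
  \ip{g_t}{v}=\ip{g_t}{u}\bigl(c-\ip{\ell}{x_t}\bigr)>0.
\]
Hence $h_t(kv)\to\infty$ as $k\to\infty$, contradicting $h_t\le F\le0$ on
$\safeSet$.

\end{document}
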